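# Stability of Multicast and Unicast Scheduling with Rateless Codes: A Proof without Fluid Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**—Schedulers that use rateless codes are hard to analyze because each message occupies a random number of slots. In this paper, we give a short proof of the stability theorem of Sun, Koksal, Kim, and Shroff for their downlink algorithm NC-RC. We keep their assumptions: finite-state i.i.d. channels, independent positive recurrent Markov arrivals with finite means, and arrival rates in the interior of their throughput region. We show that the data queues return to a fixed bounded set in finite mean time from every initial state. They do so jointly with the virtual power queue if some action uses less than the power budget. Positive recurrence has to be read in this way, because the algorithm's message counters diverge. The proof rests on one sample-path inequality and uses no fluid limits.

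## I. Introduction

Rateless codes allow a base station to transmit efficiently with little channel state information (CSI). Sun, Koksal, Kim, and Shroff [1] used them in NC-RC, a max-weight algorithm for unicast and multicast flows under an average power constraint. Their main theorem states that NC-RC is stable inside an explicit throughput region. The proof constructs fluid limits by compactness, derives their equations, and returns to the original system through the Malyshev–Menshikov criterion, in the form given in [2]. It is natural to ask whether the theorem can be proved directly.

Three features stand in the way. Service is correlated over time. The arrivals need not have second moments. Finally, the scheduler estimates each multicast rate from past transmissions, and an estimate improves only when its group is served.

In this paper, we handle all three by classifying frames of slots and counting them. Our contributions are as follows:

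- For the model of [1] and every rate vector in the interior of its region, we prove that the data queues have finite mean return times to a bounded set. The power queue is included whenever some action uses less than the budget. We need only laws of large numbers, the Chebyshev and Chernoff bounds, and the cycle decomposition of a Markov chain.
- We cover the period in which the estimates are wrong. The fluid argument of [1] replaces the estimates by their limits, which presupposes that every group has been served often enough.

The statement in [1] needs one correction. It defines stability as positive recurrence of the underlying Markov chain, but that chain is transient as soon as there is a multicast group. Section V-B explains why recurrence of a bounded set is the appropriate form. It also recovers ordinary positive recurrence when no rates are estimated, the queues are lattice-valued, and some action uses less than the budget. We do not treat the retransmission variant in [1, Theorem 2].

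## II. Related Work

The closest work is [1], and we know of no other proof of its theorem. The model, the algorithm, the region, and the bound on the information absorbed by a unicast message all come from there. Drift analyses of mutual information accumulation appear in [3] and [4]. The former treats unicast flows with bounded admissions, and the latter uses a multi-slot drift.

Comparing a max-weight decision with a randomized one goes back to [5], and the virtual power queue to [6]. Multi-slot drift and renewal frames are standard [7], [8]. So are the Euclidean norm as a Lyapunov function [9] and drift over random time intervals [10]. We use these ideas, but the multi-slot analysis in [7] assumes second moments and does not cover estimated rates.

Max-weight scheduling with empirical rates can be unstable when there are several servers [11]. With one server, the empirical $c\mu$ rule learns without forced exploration [12], and a similar effect is at work here. The cost of an initial learning period under optimistic estimates is studied in [13]. Our addition is a sample-path count that charges the whole learning period to one integrable random variable.

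## III. System Model

A base station serves a set $\mathcal S$ of flows, consisting of $U$ unicast users $u$ and $G$ multicast groups $g$. In slot $t$ it takes an action $\omega(t)=(P(t),s(t))$, which specifies a power and a flow. The actions are the pairs $(P,u)$ with $P$ in a finite set $\mathcal P\subset[0,P_{\max}]$, and the pairs $(P_{av},g)$. Here $P_{av}\in\mathcal P$ is the average power budget.

User $u$ has channel state $h_u(t)$ and imperfect CSI $\hat h_u(t)$. Member $j$ of group $g$ has channel state $h_{gj}(t)$. The pairs $(h_u,\hat h_u)$ and the states $h_{gj}$ take finitely many values, are i.i.d. over time, and are independent across users. The base station sees only $\hat{\mathbf h}(t)=(\hat h_u(t))_u$, which equals $i$ with probability $\pi_i>0$. A slot of $K$ symbols gives a scheduled receiver $KI(h,P)$ bits of mutual information, where $0\le I\le I_{\max}$.

Flow $s$ receives $\Phi_s(t)\ge0$ new bits in slot $t$. The processes $\Phi_s$ are irreducible, positive recurrent, countable Markov chains, independent of one another and of the channels. The time average of $\Phi_s$ converges almost surely to $\lambda_s<\infty$.

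## IV. Queueing System for Rateless Codes

### A. Unicast Service

A message for user $u$ has $M_u$ bits. The user accumulates information $R_u$ in the slots given to it. When $R_u$ reaches $M_u$, the message is finished and $R_u$ is reset to zero. One message thus absorbs less than $M_u/\theta_u$ bits of information, where

$$\theta_u=\frac{M_u}{M_u+KI_{\max}}.$$

### B. Multicast Service

A message for group $g$ has $M_g$ bits. Each member accumulates information $R_{gj}$, which we cap at $M_g$ because any surplus has no effect. When all members have reached $M_g$, the message is finished and all $R_{gj}$ are reset.

Let $n_g(t)$ be the index of the current message, and let $L_g(n)$ be the number of slots given to message $n$. These lengths are i.i.d. with mean $\overline L_g$, and the multicast rate is $\mu_g=M_g/\overline L_g$.

### C. Queue Updates

Let $X=(Z,(Q_s)_{s\in\mathcal S})$ collect the virtual power queue $Z$, as coordinate $0$, and the data queues $Q_s$. Coordinatewise,

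$$X(t+1)=(X(t)-D(t))^++A(t).\tag{1}$$

Here $A_0(t)=P(t)$, $D_0(t)=P_{av}$, and $A_s(t)=\Phi_s(t)$. We have $D_s(t)=M_s$ if flow $s$ finishes a message in slot $t$, and $D_s(t)=0$ otherwise. As in [1], a scheduled flow transmits even if its queue is short.

## V. Network Control for Rateless Codes

### A. Network Control Algorithm

For an action $\omega=(P,s)$ and a CSI value $i$, define the vector $r(\omega,i)$ by

$$r_0=P_{av}-P,\qquad r_s=\begin{cases}\theta_u\,\mathbb E\{KI(h_u,P)\mid\hat{\mathbf h}=i\},&s=u,\\ \mu_g,&s=g,\end{cases}$$

with all other coordinates zero. The scheduler does not know $\mu_g$. It uses the estimate

$$I_g(t)=\frac{n_g(t)M_g}{\sum_{n<n_g(t)}L_g(n)},\tag{2}$$

with $I_g(t)=KI_{\max}$ when $n_g(t)=1$. Let $\hat r_t(\omega)$ be $r(\omega,\hat{\mathbf h}(t))$ with $I_g(t)$ in place of $\mu_g$. **NC-RC** chooses

$$\omega(t)\in\arg\max_\omega\ \langle X(t),\hat r_t(\omega)\rangle,\tag{3}$$

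with ties broken in a fixed order. This is the rule of [1], with the term $Z(t)P_{av}$ added to every weight.

We call $Y(t)=(X(t),\Phi(t-1),R(t))$ the *network state*. Adjoin each group's counters: $n_g(t)$, the denominator in (2), and the number of slots spent on the current message. The result is a time-homogeneous Markov chain, and an *initial state* means a state of this chain.

### B. Throughput Region

The region $\Lambda$ of [1] consists of the vectors $\boldsymbol\lambda\ge0$ for which there are probability distributions $(\alpha_{\omega i})_\omega$, one for each $i$, with

$$\sum_i\pi_i\sum_\omega\alpha_{\omega i}\,r(\omega,i)\ge(0,\boldsymbol\lambda).\tag{4}$$

Let $\|\cdot\|$ be the Euclidean norm. Given $b$, let $\sigma_m$ be the $m$th time $t\ge1$ at which $\|X(t)\|\le b$.

**Theorem 1.** *Let $\boldsymbol\lambda$ lie in the interior of $\Lambda$, and suppose that some action uses power less than $P_{av}$. For every $\eta>0$ there is $b<\infty$ such that, under NC-RC and from every initial state $\xi$,*

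$$\mathbb E\,\sigma_m\le(1+\eta)m+C_\xi\qquad\text{for all }m\ge1,\tag{5}$$

*where $C_\xi<\infty$. If no action uses power less than $P_{av}$, the same holds with $Q$ in place of $X$.*

In the last case $Z$ never decreases, so it has to be left out. The proof in [1] assumes slack in the power constraint and does not cover that case.

**Corollary 1.** *Assume the hypotheses of the first part of Theorem 1.*

*(a) We have $\limsup_{t\to\infty}t^{-1}\sum_{\tau=1}^t\Pr\{\|X(\tau)\|>b\}\le\eta$.*

*(b) Suppose also that arrivals, message sizes, and data queues are integers, and that $Z$ and the power levels are multiples of one fixed unit. Then $Y$ reaches a fixed finite set in finite mean time from every initial state.*

*(c) Suppose, in addition to (b), that $G=0$ or that the scheduler uses the true rates $\mu_g$. Then $Y$ is a Markov chain, and from every state it reaches a finite set of positive recurrent states in finite mean time.*

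Part (a) is steady-state stability in the sense of [7]. Part (c) is ordinary positive recurrence, allowing for a reducible chain. It fails in general for two reasons.

First, if $G\ge1$, then $Q_g(t)+M_gn_g(t)\ge\sum_{\tau<t}\Phi_g(\tau)\to\infty$. Hence the chain with counters has no recurrent state. In [1] the counters are divided by $t+1$, but the transition law then depends on $t$.

Second, incommensurable powers can prevent recurrence even when $G=0$. Take one user with $\Phi\equiv1$, $K=1$, $M_1=I_{\max}=20$, $P_{av}=2$, and $\mathcal P=\{1,2,2+\sqrt2\}$. Let $I=20$ at the highest power and $I=0$ otherwise, so that $\Lambda=[0,10/(1+\sqrt2)]$. For $t\ge1$, power $2$ is never chosen, and the highest power is chosen whenever $Z\le4$. From slot $2$ on, $Z$ therefore stays at least $2$ and moves by $-1$ or $\sqrt2$. It never repeats a value.

The drift criterion used in [1] serves to give a finite mean return time to a ball. With $R_{gj}$ capped and the counters started afresh, the norm used there differs from the total backlog by bounded terms. The case $m=1$ of Theorem 1 is that conclusion.

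Theorem 1 is proved in Appendix A, along the following lines. We cut time into frames at regeneration times of the arrivals. In most frames all averages are close to their means (Lemma 1). In such a frame, the queues with accurate rates shrink if they are large and no other flow is served (Lemma 2). A group with an inaccurate rate cannot be ignored for long, because its queue grows (Lemma 3). Adding up the frames gives a sample-path bound, and its expectation is (5).

## VI. Conclusion

We have proved that NC-RC has finite mean return times to a bounded set of data backlogs throughout the interior of its throughput region, under the channel and arrival assumptions of [1]. The argument counts frames directly and includes the period in which the multicast rates are being learned.

## Appendix A: Proof of Theorem 1

Until the last paragraph of this appendix, assume that some action uses power less than $P_{av}$.

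### A. Typical Frames

Since $\boldsymbol\lambda$ is interior, its coordinates are positive and (4) can be met with slack in every data coordinate. Mixing in a low-power action with small probability creates slack in coordinate $0$ as well. Thus there are $\alpha$ and $\varepsilon>0$ with

$$\mathbb E\,v(t)\ge(0,\boldsymbol\lambda)+7\varepsilon\mathbf 1,\qquad\min_{s\in\mathcal S}\lambda_s\ge2\varepsilon,\tag{6}$$

where $v(t)=\sum_\omega\alpha_{\omega,\hat{\mathbf h}(t)}\,r(\omega,\hat{\mathbf h}(t))$. Write $r(t)=r(\omega(t),\hat{\mathbf h}(t))$.

We let the successive slots given to group $g$ read successive terms of an i.i.d. sequence of channel vectors. This does not change the law of the system, because the scheduler does not observe these channels before acting. It also defines $L_g(n)$ for all $n$.

Since $\mu_g>0$, each member gains information in a slot with positive probability. A fixed number of slots therefore finishes the current message with probability bounded away from zero. Hence message lengths, and the remaining length of a partly received message, obey a common geometric tail bound.

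The vector chain $\Phi$ has a product stationary law that charges every state, so all its states are positive recurrent. It has finitely many classes, because each component has finite period and a product of independent aperiodic irreducible chains is irreducible. We may thus work in one class and take the largest $b$ over the classes at the end.

Fix a state $\phi^*$ in this class. The cycles between visits to $\phi^*$ are i.i.d., with mean length $\bar\tau<\infty$ and mean arrivals $\bar\tau\boldsymbol\lambda$. Let $t_0$ be the first $t\ge0$ with $\Phi(t-1)=\phi^*$. Both $\mathbb Et_0$ and $\mathbb E\|X(t_0)\|$ are finite, because a cycle passes through the initial arrival state with positive probability.

From $t_0$ on, group the cycles into *frames* of $T$ cycles each. Frame $k$ consists of the slots $t_k\le t<t_{k+1}$, and $\mathcal F_k$ is the history before it. Below, $\sum_t$ runs over the slots of the frame. Its *length* and *size* are

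$$\ell_k=t_{k+1}-t_k\ge T,\qquad w_k=\sum_t\Big(1+P_{\max}+\sum_{s\in\mathcal S}\Phi_s(t)\Big).$$

The size bounds both $\ell_k$ and $\|\sum_tA(t)\|$. Put $\ell^*=2\bar\tau T$. Frame $k$ is *typical* if, for all $s\in\mathcal S$,

- **(T1)** $\ell_k\le\ell^*$ and $|\sum_t\Phi_s(t)-\lambda_s\ell_k|\le\varepsilon\ell_k$;
- **(T2)** $\sum_tv(t)\ge\ell_k\big((0,\boldsymbol\lambda)+6\varepsilon\mathbf 1\big)$;
- **(T3)** $\sum_tD_s(t)\ge\sum_tr_s(t)-\varepsilon\ell_k$.

A typical frame has $w_k\le c\ell_k$, where $c=1+P_{\max}+\sum_s(\lambda_s+\varepsilon)$.

**Lemma 1.** *For every $\delta>0$ there is $T$ such that, for all $k$ and all initial states,*

$$\mathbb E\big[w_k1_{\{\text{frame }k\text{ is atypical}\}}\mid\mathcal F_k\big]\le\delta T.$$

*Proof.* See Appendix B.

### B. Drift and Learning

Let $N_g$ be the least integer $N\ge n_g(0)$ such that the estimate (2) is within $\varepsilon$ of $\mu_g$ for every message index above $N$. It is finite by the strong law. Group $g$ is *settled* at time $t$ if $n_g(t)>N_g$. Let $J_k$ consist of coordinate $0$, the unicast flows, and the groups settled at $t_k$. These sets depend on the future, but we use them only in sample-path statements.

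Write $X_J$ for $X$ with the coordinates outside $J$ set to zero. Frame $k$ is *regular* if it is typical and only flows in $J_k$ are scheduled in it.

**Lemma 2.** *For each $T$ there is $b_0$, independent of the initial state, such that every regular frame satisfies, with $J=J_k$,*

$$\|X_J(t_{k+1})\|\le\max\{b_0,\ \|X_J(t_k)\|-\varepsilon\ell_k\}.$$

*Proof.* See Appendix C.

Put $b_1=b_0+\varepsilon\ell^*$ and $b=b_1+c\ell^*$. We divide the typical frames into three kinds.

- A *draining* frame is regular and has $\|X_{J_k}(t_k)\|>b_1$.
- A *quiet* frame is regular, starts with all groups settled, and has $\|X(t_k)\|\le b_1$. Then $\|X(t)\|\le b$ throughout the frame.
- Every other typical frame is a *learning* frame.

**Lemma 3.** *From every initial state, the total number of learning frames has finite mean.*

*Proof.* See Appendix D.

### C. Stability Analysis

Let $\Gamma_k$ be $\|X(t_0)\|$ plus the total size of the atypical and learning frames before frame $k$. We claim that, on every sample path,

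$$\sum_{j<k,\ j\text{ not quiet}}\ell_j\le C\,\Gamma_k,\qquad C=(1+c/\varepsilon)^{G+1}.\tag{7}$$

The sets $J_j$ increase with $j$. They split the frames $j<k$ into consecutive, possibly empty, phases $p=0,\dots,G$, where $p$ is the number of settled groups. Let $d_p$ be the total length of the draining frames in phase $p$.

Fix a phase, let $J$ be its set, and follow $V=(\|X_J\|-b_0)^+$ through it. By Lemma 2, $V$ falls by at least $\varepsilon\ell_j$ in a draining frame and does not rise in a quiet frame. In any other frame it rises by at most $w_j$.

At the start of the phase, $V$ is at most $\|X(t_0)\|$ plus the sizes of all earlier frames. None of those is quiet, since quiet frames occur only in phase $G$. As $V\ge0$, we obtain

$$\varepsilon d_p\le S_p:=\Gamma_k+c(d_0+\dots+d_{p-1}).$$

Hence $S_{p+1}\le(1+c/\varepsilon)S_p$, and $S_{G+1}\le C\Gamma_k$. The left side of (7) is at most $S_{G+1}$, which proves the claim.

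The constant $C$ does not depend on $T$. Choose $\delta$ with $C\delta=\eta/(1+\eta)$, and take $T$ from Lemma 1. This fixes $b$. For $m,k\ge1$, define the bounded stopping time

$$\kappa=\min\big\{k,\ \inf\{j:t_j\ge\sigma_m\}\big\}.$$

At most $m$ slots before $\sigma_m$ have $\|X(t)\|\le b$, and the frames $j\le\kappa-2$ lie entirely before $\sigma_m$. The quiet frames before $\kappa$ therefore have total length at most $m+\ell^*$. By (7),

$$t_\kappa-t_0\le m+\ell^*+C\,\Gamma_\kappa.\tag{8}$$

Each learning frame has size at most $c\ell^*$. By Lemma 3, these frames and $\|X(t_0)\|$ contribute at most some $C'_\xi<\infty$ to $\mathbb E\Gamma_\kappa$. Since $\{\kappa>j\}\in\mathcal F_j$, Lemma 1 bounds the contribution of the atypical frames:

$$\mathbb E\,\Gamma_\kappa\le C'_\xi+\delta T\,\mathbb E\kappa\le C'_\xi+\delta\,\mathbb E(t_\kappa-t_0).$$

The last expectation is finite because $\kappa\le k$. Taking expectations in (8) and rearranging gives

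$$\mathbb E(t_\kappa-t_0)\le(1+\eta)(m+\ell^*+CC'_\xi).$$

Finally, $t_\kappa\ge\min\{\sigma_m,k\}$. Letting $k\to\infty$ proves (5).

Suppose now that no action uses power less than $P_{av}$. Then $r_0\le0$ for every action, so any $\alpha$ in (4) uses only actions with $r_0=0$. For each such action $\omega$, (3) implies that $\omega(t)$ has at least the weight of $\omega$ even after coordinate $0$ is deleted. Appendices C and D need the comparison only with actions used by $\alpha$ and with multicast actions, all of which have $r_0=0$. The same proof therefore applies with coordinate $0$ deleted. ∎

## Appendix B: Proof of Lemma 1

We first show that $\Pr\{\text{frame }k\text{ is atypical}\mid\mathcal F_k\}\to0$ uniformly as $T\to\infty$. For (T1), this is the law of large numbers for $T$ i.i.d. cycles. For the other conditions, condition also on the arrival sequence. Then $\ell=\ell_k\ge T$ is a constant, and the unused channel variables keep their law.

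The vectors $v(t)$ are bounded and i.i.d. By (6) and Chebyshev's inequality, (T2) fails with probability $O(1/T)$.

For a unicast user, let $y(t)=KI(h_u(t),P(t))1_{\{s(t)=u\}}$. If $n$ messages finish in the frame, then at most $n+1$ messages absorb information in it. So $\sum_ty(t)\le(n+1)M_u/\theta_u$, that is,

$$\sum_tD_u(t)\ge\theta_u\sum_ty(t)-M_u.$$

The variables $\theta_uy(t)-r_u(t)$ are bounded martingale differences. By Chebyshev's inequality, (T3) fails for $u$ with probability $O(1/T)$.

For a group $g$, let $\rho$ be the remaining length of its current message at $t_k$. Let $\nu(i)$ count the later messages that would finish in $i$ further slots of service. If the group receives $j\le\ell$ slots in the frame, it finishes at least $\nu((j-\rho)^+)$ messages. Thus

$$\sum_t\big(r_g(t)-D_g(t)\big)\le\mu_g\rho+\max_{0\le i\le\ell}\big(\mu_gi-M_g\nu(i)\big).$$

The variable $\rho$ has a uniform geometric tail bound. The process $\nu$ is a renewal process whose law does not depend on the past, and $M_g\nu(i)/i\to\mu_g$ almost surely. The right side divided by $\ell$ therefore tends to zero in probability, uniformly. This gives (T3) for $g$.

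Finally, $w_k$ is a sum of $T$ i.i.d. integrable cycle sizes, independent of $\mathcal F_k$. If $\bar w$ is their mean, then

$$\frac1T\,\mathbb E\big[w_k1_{\{\text{atypical}\}}\mid\mathcal F_k\big]\le\mathbb E\Big|\frac{w_k}T-\bar w\Big|+\bar w\Pr\{\text{atypical}\mid\mathcal F_k\}.$$

Both terms tend to zero, the first by the law of large numbers in $L^1$. ∎

## Appendix C: Proof of Lemma 2

Let $x=X_J(t_k)$, $x'=X_J(t_{k+1})$, and $\ell=\ell_k$. For every slot $t$ of the frame and every action $\omega$,

$$\langle X_J(t),\hat r_t(\omega(t))\rangle=\langle X(t),\hat r_t(\omega(t))\rangle\ge\langle X(t),\hat r_t(\omega)\rangle\ge\langle X_J(t),\hat r_t(\omega)\rangle.\tag{9}$$

The three steps use $s(t)\in J$, rule (3), and the nonnegativity of the coordinates outside $J$.

On $J$, the vectors $\hat r_t(\omega)$ and $r(\omega,\hat{\mathbf h}(t))$ differ in at most one coordinate, by at most $\varepsilon$. Averaging (9) over $\omega$ with the weights $\alpha$ gives

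$$\langle X_J(t),v(t)-r(t)\rangle\le2\varepsilon\|X_J(t)\|.$$

In a typical frame $\sum_tA(t)$ and $\sum_tD(t)$ are $O(T)$, with constants independent of the state. Hence $\|X_J(t)-x\|=O(T)$, and

$$\langle x,v(t)-r(t)\rangle\le2\varepsilon\|x\|+O(T).\tag{10}$$

Conditions (T1)–(T3), together with $A_0-D_0=-r_0$, give

$$\sum_t\big(A(t)-D(t)\big)\le\sum_t\big(v(t)-r(t)\big)-4\varepsilon\ell\,\mathbf 1.\tag{11}$$

Iterating (1) yields $X(t_{k+1})\le(X(t_k)-\sum_tD(t))^++\sum_tA(t)$. We square the coordinates in $J$ and then use (10), (11), and $\langle x,\mathbf 1\rangle\ge\|x\|$. For some constant $B>0$,

$$\|x'\|^2\le\|x\|^2+2\Big\langle x,\sum_t\big(A(t)-D(t)\big)\Big\rangle+O(T^2)\le\|x\|^2-4\varepsilon\ell\|x\|+BT^2.$$

If $\|x\|\ge BT/(2\varepsilon)$, then $\ell\ge T$ gives $\|x'\|^2\le\|x\|^2-2\varepsilon\ell\|x\|$. This forces $\|x\|\ge2\varepsilon\ell$ and $\|x'\|\le\|x\|-\varepsilon\ell$. Otherwise $\|x'\|\le\|x\|+w_k\le b_0$, where $b_0=BT/(2\varepsilon)+c\ell^*$. ∎

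## Appendix D: Proof of Lemma 3

There are no learning frames if $G=0$, so assume $G\ge1$. Put

$$H=\sum_g\sum_{n\le N_g}L_g(n)\ge1,$$

including the slots recorded in the initial counters.

The message lengths have geometric tails. By Chernoff's bound, the probability that the estimate at index $n$ is off by more than $\varepsilon$ decays exponentially in $n$. The same is then true of $\Pr\{N_g\ge n\}$. By the Cauchy–Schwarz inequality,

$$\sum_n\mathbb E\big[L_g(n)1_{\{N_g\ge n\}}\big]\le\sum_n\big(\mathbb EL_g(n)^2\,\Pr\{N_g\ge n\}\big)^{1/2}<\infty.$$

Thus $\mathbb EH<\infty$. It remains to bound the number of learning frames by a deterministic multiple of $H$.

Unsettled groups are served in at most $H$ slots altogether. Hence at most $H$ typical frames fail to be regular.

Any other learning frame $k$ is regular, has $\|X_{J_k}(t_k)\|\le b_1$, and starts with an unsettled group $g$. Rule (3) at time $t_k$ picked a flow in $J_k$ rather than $g$, so

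$$Q_g(t_k)I_g(t_k)\le\langle X_{J_k}(t_k),\hat r_{t_k}(\omega(t_k))\rangle=O(b_1).$$

Since $g$ is unsettled, (2) gives $I_g(t_k)\ge\min\{M_g,KI_{\max}\}/H$. Therefore $Q_g(t_k)=O(b_1H)$.

On the other hand, (T1) and (6) show that every typical frame brings at least $\varepsilon$ bits to $g$. At most $M_gH$ bits have left its queue so far. If $j$ typical frames precede frame $k$, then

$$\varepsilon j-M_gH\le Q_g(t_k)=O(b_1H).$$

Every regular learning frame is thus among the first $O((1+b_1)H)$ typical frames. ∎

## Appendix E: Proof of Corollary 1

(a) The number of times $\tau\in\{1,\dots,t\}$ with $\|X(\tau)\|>b$ is at most $\sigma_t-t$. Apply (5) with $m=t$.

(b) Only finitely many lattice points satisfy $\|X\|\le b$, and $\Phi_s(t-1)\le Q_s(t)$ for $t\ge1$. Each accumulator is either at its cap or a bounded sum of numbers from a finite nonnegative set, so it takes finitely many values. Hence $Y(\sigma_1)$ lies in a fixed finite set $F$, and $\mathbb E\sigma_1<\infty$.

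(c) The counters no longer affect any decision, so $Y$ is Markov. The proof of Theorem 1 applies with all groups settled from the start, so (b) holds. Observed at its visits to $F$, the process $Y$ is a finite Markov chain whose steps have uniformly bounded mean duration. A finite chain reaches its recurrent states, and returns to each of them, in a finite mean number of steps. These states are therefore positive recurrent for $Y$ and are reached in finite mean time. ∎
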